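\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\ve{{\bm{e}}} \def\vh{{\bm{h}}} \def\vp{{\bm{p}}} \def\vq{{\bm{q}}}
\def\vs{{\bm{s}}} \def\vu{{\bm{u}}} \def\vv{{\bm{v}}} \def\vx{{\bm{x}}}
\def\vy{{\bm{y}}} \def\vz{{\bm{z}}} \def\vxi{{\bm{\xi}}}
\def\mD{{\bm{D}}} \def\mT{{\bm{T}}} \def\mW{{\bm{W}}}
\def\gA{{\mathcal{A}}} \def\gH{{\mathcal{H}}} \def\gX{{\mathcal{X}}}
\def\BN{{\mathsf{BN}}} \def\LN{{\mathsf{LN}}}
\def\GN{{\mathsf{GN}}} \def\NO{{\mathsf{NO}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{From Normalization Layers to Generalization:\\
A Short Proof of the Local Lipschitz Bound}
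\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{than2025norm} relates the generalization of normalized deep neural networks (DNNs) to their Lipschitz constants. The link is a theorem that bounds the test error of a trained model by its training error, its local Lipschitz constants on a partition of the data space, and a term governed by the number of cells that the sample occupies. Its proof passes through two earlier papers and rests on multinomial inequalities developed for this purpose.

In this work, we prove the theorem directly in three short steps. \textit{When the loss is measured downward from its maximum, the empty cells can be discarded}. Cauchy--Schwarz then leaves only the Euclidean error of the cell frequencies, whose concentration is elementary. The resulting bound is smaller than the original one and does not involve the size of the partition. We also derive the accompanying Lipschitz estimates without computing a Jacobian, so the whole argument from normalizers to generalization is self-contained.
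\end{abstract}

\noindent\textbf{Keywords:} Normalization, Local Lipschitz continuity, Generalization, Concentration, Deep learning

\section{Introduction} \label{sec-intro}

Batch Normalization ($\BN$) \citep{ioffe2015}, Layer Normalization ($\LN$) \citep{ba2016} and Group Normalization ($\GN$) \citep{wu2020} divide the signals inside a network by their standard deviations. \citet{than2025norm} interprets this as capacity control. When the standard deviations are large, each normalizer shrinks an upper bound on the Lipschitz constant of the network, and the factors multiply across layers.

This multiplication is the composition rule for Lipschitz maps. The substantial step is the theorem that turns Lipschitz control into a guarantee on unseen data \citep[Section~5.2.1]{than2025norm}, which we therefore regard as the main theorem of that paper. Split the data space into $N$ cells and draw a sample $\mD$ of size $m$. Let $m_i$ count the samples in cell $i$, and let $\mT$ index the occupied cells. Suppose that the loss of a model $\vh$ lies in $[0,C]$ and is $L_i$-Lipschitz on each occupied cell. The theorem states that, with probability at least $1-\delta$, the expected and empirical losses satisfy
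\begin{equation} \label{eq-original}
F(P,\vh) \le F(\mD,\vh) + \sum_{i\in\mT}\frac{m_i}{m}\lambda_i L_i + g(\mD,\delta),
\end{equation}
where $\lambda_i$ is an average distance inside cell $i$ and
\begin{equation} \label{eq-g}
g(\mD,\delta) = C(\sqrt2+1)\sqrt{\frac{|\mT|\ln(2N/\delta)}{m}} + \frac{2C|\mT|\ln(2N/\delta)}{m}.
\end{equation}

The difficulty is that a trained model and the set $\mT$ both depend on the sample, while the classical argument for such models pays $\sqrt N$ in place of $\sqrt{|\mT|}$. The original proof delegates this difficulty to Theorem~5 of \citet{than2025gentle}, which delegates it in turn to the multinomial inequalities of \citet{kawaguchi2022}. We ask:

\begin{quote}
\emph{Is there a direct reason why only the occupied cells count?}
\end{quote}

The reason fits on one line. Let $p_i$ be the probability of cell $i$, let $q_i=m_i/m$, and let $a_i\in[0,C]$ be the mean loss on the cell. Then
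\[
\sum_i (p_i-q_i)a_i = \sum_i (q_i-p_i)(C-a_i) \le \sum_{i\in\mT}(q_i-p_i)(C-a_i) \le C\sqrt{|\mT|}\,\|\vq-\vp\|.
\]
This holds for every sample and every model. The Euclidean norm on the right involves neither $\vh$ nor $\mT$, and its second moment is at most $1/m$ for any number of cells.

The paper makes the following contributions:
\begin{itemize}
\item \textit{A short proof of the main theorem:} We obtain (\ref{eq-original}) from the line above and one application of the bounded differences inequality. No union bound, symmetrization or tail estimate for individual cells is needed. We also show how a few lines of convexity can replace that one cited inequality.

\item \textit{A smaller uncertainty term:} The proof gives $C(1+\sqrt{\ln(1/\delta)})\sqrt{|\mT|/m}$ in place of $g(\mD,\delta)$, and it allows countably many cells.

\item \textit{Capacity control without Jacobians:} One two-point inequality covers $\BN$, $\LN$ and $\GN$. Together with the main theorem, it recovers the generalization bounds of \citet{than2025norm} for normalized DNNs.
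\end{itemize}

\emph{Organization:} Section~\ref{sec-related} reviews earlier proofs and fixes notation. Sections~\ref{sec-normalizers} and~\ref{sec-capacity} treat single normalizers and deep networks. Section~\ref{sec-generalization} states the main theorem and its consequences, and Section~\ref{sec-conclusion} concludes. The main theorem is proved in Appendix~\ref{app-main}, which can be read right after the notation.

\section{Related work and Notations} \label{sec-related}

\subsection{Further related work}

\textit{Robustness Aspect:} \citet{xu2012} split the generalization gap into the variation of the loss within cells and the error of the cell frequencies. They control the second part in $\ell_1$, at a cost of order $\sqrt{N/m}$. \citet{kawaguchi2022} lower the cost to (\ref{eq-g}). They bound the deviation of every count from both sides in terms of $\sqrt{p_i}$, take a union bound over the cells, and then remove the unknown $p_i$ by splitting the sum and applying Cauchy--Schwarz. \citet{than2025gentle} keep that term and replace the worst-case variation within cells by an average. We use the decomposition of Xu and Mannor in this averaged form. Our shift by $C$ develops an observation of Kawaguchi et al., that the mass of the empty cells equals $\sum_{i\in\mT}(q_i-p_i)$. The difference is that we discard those cells and apply Cauchy--Schwarz \emph{before} any probability enters, which makes the cellwise estimates unnecessary.

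\textit{Concentration Aspect:} \citet[Theorem~2.1]{cohen2020} show, for countable alphabets, that
$\frac12\|\vq-\vp\|_1 \le \sum_i\sqrt{q_i/m} + 3\sqrt{\ln(2/\delta)/(2m)}$
with probability at least $1-\delta$. This also leads to an uncertainty term free of $N$, which is sharper than ours when $|\mT|$ is large, so we claim no priority for the removal of $N$. Their proof evaluates an empirical Rademacher complexity and invokes the general Rademacher bound, which requires symmetrization and two applications of the bounded differences inequality.

The tools we use are classical. Applying the inequality of \citet{mcdiarmid1989} to the Euclidean norm of a sample mean is a textbook argument \citep[Section~6.1]{boucheron2013}. The alternative in Appendix~\ref{app-direct} is a version of the hyperbolic cosine method for vector martingales \citep{kallenberg1991,pinelis1994}. Passing from $\ell_1$ to $\ell_2$ at the price of the square root of a support size is familiar from sparse recovery \citep{candes2006}. Our contribution is to notice that these suffice for (\ref{eq-original}), constants included.

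\textit{Capacity Control Aspect:} Products of layerwise Lipschitz constants were already used by \citet{szegedy2014}. \citet{than2025norm} obtains the factor for $\LN$ by computing its Jacobian and the spectra of two matrices. We use instead the Euclidean identity behind the inequality of \citet{dunkl1964}. These upper bounds give a reduction only when the variances are large. Indeed, \citet{soleymani2026} show that networks normalized by batch statistics can have Lipschitz constants that grow exponentially with depth, even with orthogonal weights.

\subsection{Notations} \label{sec-notations}

We write $\|\cdot\|$ for the $\ell_2$ norm of a vector and the spectral norm of a matrix, $\|\cdot\|_{Lip}$ for the Lipschitz constant of a map, and $\ve_i$ for the $i$-th standard basis vector.

The sample $\mD$ consists of $m$ i.i.d.\ points, counted with multiplicity, from a distribution $P$ on $\gX\subseteq\R^n$. The loss $f(\vh,\cdot)$ of a model $\vh$ is measurable and nonnegative, and $C=\sup_{\vx}f(\vh,\vx)$ is finite. Note that $C$ may depend on $\vh$. We set
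\[
F(P,\vh)=\E_{\vx\sim P}[f(\vh,\vx)], \qquad F(\mD,\vh)=\frac1m\sum_{\vs\in\mD}f(\vh,\vs).
\]

The \emph{cells} $\gX_1,\gX_2,\dots$ are finitely or countably many disjoint measurable sets, fixed before the sample is drawn, whose union has probability one. Let $\mD_i$ be the part of the sample in $\gX_i$, and put
\[
m_i=|\mD_i|,\qquad p_i=P(\gX_i),\qquad q_i=m_i/m,\qquad \mT=\{i: m_i>0\}.
\]
Almost surely every sample lies in a cell with $p_i>0$, so we drop the other cells. Let $\E_i$ denote expectation over $\vx\sim P$ conditioned on $\vx\in\gX_i$, with $\mD$ and $\vh$ held fixed. For $i\in\mT$, define $\lambda_i=\frac1{m_i}\sum_{\vs\in\mD_i}\E_i\|\vx-\vs\|$. We use the convention $0\cdot\infty=0$.

\section{Lipschitz continuity of normalizers} \label{sec-normalizers}

Fix a smoothing constant $\epsilon>0$. Following \citet{than2025norm}, we leave out the learned scale and shift parameters and treat the statistics of $\BN$ as constants of the trained network. With each normalizer on $\R^n$ we associate a \emph{scale} $\rho(\vx)>0$.
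\begin{itemize}
\item \textit{Batch normalization:} Given means $\mu_j$ and variances $v_j$, let $\BN(\vx)_j=(x_j-\mu_j)/\sqrt{v_j+\epsilon}$. The scale is the constant $\rho=\min_j\sqrt{v_j+\epsilon}$.

\item \textit{Layer normalization:} Let $\Pi$ be the orthogonal projection that subtracts the mean of the coordinates. Then $\LN(\vx)=\Pi\vx/\rho(\vx)$, with scale $\rho(\vx)=\sqrt{\|\Pi\vx\|^2/n+\epsilon}$.

\item \textit{Group normalization:} $\GN$ splits the coordinates into disjoint groups and applies $\LN$ to each. Its scale is the smallest of the scales of the groups.
\end{itemize}

The next lemma, proved in Appendix~\ref{app-normalizers}, treats the three together.

\begin{lemma} \label{lem-two-point}
For $\NO\in\{\BN,\LN,\GN\}$ and all $\vx,\vx'\in\R^n$,
\[
\|\NO(\vx)-\NO(\vx')\| \le \frac{\|\vx-\vx'\|}{\sqrt{\rho(\vx)\rho(\vx')}}.
\]
\end{lemma}

In particular $\|\NO\|_{Lip}\le 1/\inf\rho$, which implies the upper bounds for the three normalizers in \citet[Section~3]{than2025norm}. Letting $\vx'\to\vx$ recovers the bound $1/\rho(\vx)$ on the norm of the Jacobian of $\LN$.

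\section{Capacity control of normalized DNNs} \label{sec-capacity}

We now stack the layers.

\begin{definition}[Normalized DNN] \label{def-dnn}
Fix $1$-Lipschitz activations $\phi_1,\dots,\phi_K$ and bounds $s_1,\dots,s_K$. The family $\gH_{no}$ consists of the maps $\vh=\vh_K$ given by
\[
\vh_0(\vx)=\vx,\qquad \vy_k(\vx)=\mW_k\vh_{k-1}(\vx),\qquad \vh_k(\vx)=\phi_k\big(\NO_k(\vy_k(\vx))\big),
\]
where $\|\mW_k\|\le s_k$ and $\NO_k$ is a normalizer. Taking every $\NO_k$ to be the identity, with scale $\rho\equiv1$, gives the unnormalized family $\gH$. We write $P_w(\vh)=\prod_{k=1}^K\|\mW_k\|$.
\end{definition}

\begin{theorem}[Capacity control] \label{thm-capacity}
The following statements hold.
\begin{enumerate}
\item Every $\vh\in\gH_{no}$ satisfies $\|\vh\|_{Lip}\le P_w(\vh)\prod_{k=1}^K\|\NO_k\|_{Lip}$.

\item Let each $\NO_k$ be $\BN$, $\LN$, $\GN$ or the identity, with scale $\rho_k$. For a nonempty set $\gA$ of inputs, put $\sigma_k(\gA)=\inf_{\vx\in\gA}\rho_k(\vy_k(\vx))$. Then $\vh$ is Lipschitz on $\gA$ with constant $P_w(\vh)/\prod_{k=1}^K\sigma_k(\gA)$.

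\item With ReLU activations and any $c_k\in[0,s_k]$, some $\vh^*\in\gH$ has $\|\vh^*\|_{Lip}=\prod_{k=1}^K c_k$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app-capacity}. Parts 1 and 3 are theorems of \citet[Sections~4.2 and~4.1]{than2025norm}, and part 2 contains the corollaries given there for $\BN$ and $\LN$. If all scales are at least $\sigma>1$, the bound improves by the factor $\sigma^{-K}$ on a value that unnormalized networks attain.

The freedom to choose $\gA$ matters for $\LN$. Constant vectors have zero variance, so the infimum of its scale over all of $\R^n$, which the original statement uses, is just $\sqrt\epsilon$. Part 2 needs large variances only at the inputs in $\gA$, and $\gA$ need not be convex.

\section{Benefits in generalization} \label{sec-generalization}

\subsection{From local Lipschitz constants to the test error}

We can now state the main theorem, whose proof is in Appendix~\ref{app-main}.

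\begin{theorem} \label{thm-main}
In the setting of Section~\ref{sec-notations}, let $\delta\in(0,1)$ and
\[
g_0(\mD,\delta)=C\left(1+\sqrt{\ln(1/\delta)}\right)\sqrt{\frac{|\mT|}{m}}.
\]
With probability at least $1-\delta$, the following holds simultaneously for all models $\vh$ and all numbers $L_i\ge0$ such that $f(\vh,\cdot)$ is $L_i$-Lipschitz on $\gX_i$ for each $i\in\mT$:
\begin{equation} \label{eq-main}
F(P,\vh)\le F(\mD,\vh)+\sum_{i\in\mT}\frac{m_i}{m}\lambda_iL_i+g_0(\mD,\delta).
\end{equation}
If there are $N$ cells, then $g_0(\mD,\delta)\le g(\mD,\delta)$, so (\ref{eq-original}) holds as well.
\end{theorem}

Since one event serves all models, $\vh$ may be trained on $\mD$ in any way. Since the cells only have to cover a set of probability one, the loss may be discontinuous on a null set $\gX_0$ outside them. Hence the theorem also contains the discontinuity corollary of \citet[Section~5.2.1]{than2025norm}.

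\begin{remark}
Two of our conventions are implicit in the original statement, and (\ref{eq-original}) fails without them. The first is that the loss is nonnegative: for $f\equiv-1$ and $L_i=0$, the gap is zero while $g$ is negative. The second is that the cells do not depend on the sample. Otherwise, for an atomless $P$, take the cells $\mD$ and $\gX\setminus\mD$, with loss $0$ on the first and $1$ on the second. The gap is then $1$, the Lipschitz term vanishes, and $g\to0$ as $m\to\infty$.
\end{remark}

\subsection{Consequences for normalized DNNs}

Applying part 2 of Theorem~\ref{thm-capacity} to each occupied cell supplies the constants $L_i$ in Theorem~\ref{thm-main}, and gives the following.

\begin{corollary} \label{cor-dnn}
With probability at least $1-\delta$, the following holds for every network $\vh$ as in part 2 of Theorem~\ref{thm-capacity}. If $|f(\vh,\vx)-f(\vh,\vx')|\le L_f\|\vh(\vx)-\vh(\vx')\|$ whenever $\vx,\vx'$ lie in the same occupied cell, then
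\[
F(P,\vh)-F(\mD,\vh)\le g_0(\mD,\delta)+L_fP_w(\vh)\sum_{i\in\mT}\frac{m_i}{m}\,\frac{\lambda_i}{\prod_{k=1}^K\sigma_k(\gX_i)}.
\]
\end{corollary}

\textit{Comparison with the original bounds:} We have $g_0\le g$ and $\sigma_k(\gX_i)\ge\inf\rho_k$. The corollary therefore implies the three bounds of \citet[Section~5.2.2]{than2025norm}, for unnormalized, $\BN$ and $\LN$ networks. Both the weights and the $\BN$ statistics may be computed from $\mD$.

\section{Conclusion} \label{sec-conclusion}

The number of occupied cells enters the local Lipschitz bound for a deterministic reason. After a shift of the loss, the empty cells contribute nonpositive terms, and Cauchy--Schwarz is applied to the remaining $|\mT|$ terms. The only probabilistic fact needed is that a sample mean of unit vectors is close to its expectation. With a two-point inequality for normalizers, this gives a complete and short derivation of the generalization bounds for normalized DNNs.

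The scope of this work has limits. We have not revisited the results of \citet{than2025norm} on the loss landscape and on optimization. Moreover, the variances in a network grow with its weights, so whether $P_w(\vh)/\prod_k\sigma_k$ is small has to be checked for each trained model.

\appendix

\section{Properties of the normalizers} \label{app-normalizers}

\begin{proof}[Proof of Lemma~\ref{lem-two-point}]
$\BN$ divides each coordinate of $\vx-\vx'$ by a number that is at least $\rho$, which proves the claim in this case.

For $\LN$, put $r=\rho(\vx)$ and $r'=\rho(\vx')$, and append one coordinate:
\[
\vu=(\Pi\vx,\sqrt{n\epsilon}),\qquad \vv=(\Pi\vx',\sqrt{n\epsilon}).
\]
Then $\|\vu\|^2=nr^2$ and $\|\vv\|^2=nr'^2$. Since $2rr'\le r^2+r'^2$,
\[
rr'\left\|\frac{\vu}{r}-\frac{\vv}{r'}\right\|^2
=2nrr'-2\langle\vu,\vv\rangle
\le\|\vu-\vv\|^2
=\|\Pi(\vx-\vx')\|^2
\le\|\vx-\vx'\|^2.
\]
The first $n$ coordinates of $\vu/r-\vv/r'$ form $\LN(\vx)-\LN(\vx')$, so the claim follows.

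For $\GN$, square the inequality for each group, bound the scales of the group from below by $\rho(\vx)$ and $\rho(\vx')$, and sum over the groups.
\end{proof}

\section{DNNs with and without normalization} \label{app-capacity}

\begin{proof}[Proof of Theorem~\ref{thm-capacity}]
Follow two inputs through the network. At layer $k$, the matrix multiplies their distance by at most $\|\mW_k\|$, the normalizer by at most $\|\NO_k\|_{Lip}$, and the activation by at most $1$. This gives part 1. If both inputs lie in $\gA$, Lemma~\ref{lem-two-point} (trivial for the identity) bounds the factor of the normalizer by $1/\sigma_k(\gA)$. This gives part 2.

For part 3, let $\mW_k$ have $c_k$ as its top left entry and zeros elsewhere. Then $\|\mW_k\|=c_k$ and $\vh^*(\vx)=c_1\cdots c_K\max\{x_1,0\}\,\ve_1$, whose Lipschitz constant is $c_1\cdots c_K$.
\end{proof}

\section{Proof of the generalization bound} \label{app-generalization}

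\subsection{The main argument} \label{app-main}

We use the bounded differences inequality \citep{mcdiarmid1989}: if $Z$ is a measurable function of $m$ independent random variables, and changing any one of them changes $Z$ by at most $c$, then $\Pr(Z>\E Z+t)\le\exp\big(-2t^2/(mc^2)\big)$ for all $t>0$.

\begin{proof}[Proof of Theorem~\ref{thm-main}]
The first two steps are deterministic. Fix a sample and a model, and put $a_i=\E_i f(\vh,\vx)\in[0,C]$, so that $F(P,\vh)=\sum_ip_ia_i$.

\textit{Step 1: Within the cells.} For $\vs\in\mD_i$, the Lipschitz condition gives $a_i\le f(\vh,\vs)+L_i\E_i\|\vx-\vs\|$. Averaging over all $m$ samples,
\begin{equation} \label{eq-within}
\sum_i q_ia_i\le F(\mD,\vh)+\sum_{i\in\mT}q_i\lambda_iL_i.
\end{equation}

\textit{Step 2: Across the cells.} We have
\begin{equation} \label{eq-across}
\begin{aligned}
F(P,\vh)-\sum_iq_ia_i
&=\sum_i(q_i-p_i)(C-a_i) && \text{(both $\vp$ and $\vq$ sum to $1$)}\\
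&\le\sum_{i\in\mT}(q_i-p_i)(C-a_i) && \text{($q_i=0$ for $i\notin\mT$, and $a_i\le C$)}\\
&\le C\sqrt{|\mT|}\,\|\vq-\vp\| && \text{(Cauchy--Schwarz).}
\end{aligned}
\end{equation}

\textit{Step 3: The Euclidean error.} Let $Z=\|\vq-\vp\|$. Each $m_i$ is binomial, so
\[
(\E Z)^2\le\E Z^2=\sum_i\frac{p_i(1-p_i)}{m}\le\frac1m.
\]
Changing one sample changes at most two coordinates of $\vq$, each by $1/m$, and hence changes $Z$ by at most $\sqrt2/m$. Thus $\Pr(Z>1/\sqrt m+t)\le e^{-mt^2}$, and with probability at least $1-\delta$,
\begin{equation} \label{eq-event}
\|\vq-\vp\|\le\frac{1+\sqrt{\ln(1/\delta)}}{\sqrt m}.
\end{equation}
This event does not involve the model. On it, adding (\ref{eq-within}) and (\ref{eq-across}) gives (\ref{eq-main}) for every $\vh$.

Finally, $\ell=\ln(2N/\delta)$ exceeds both $1/2$ and $\ln(1/\delta)$. Hence $1+\sqrt{\ln(1/\delta)}\le(\sqrt2+1)\sqrt\ell$, so $g_0$ is at most the first term of (\ref{eq-g}).
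\end{proof}

\subsection{A variant that cites no concentration inequality} \label{app-direct}

The proof above is complete. To obtain (\ref{eq-original}) from first principles, one can replace Step 3 by the following argument.

Write $m(\vq-\vp)=\vxi_1+\dots+\vxi_m$, where $\vxi_j=\ve_i-\vp$ if the $j$-th sample lies in $\gX_i$. These vectors are independent and centered, and $\|\vxi_j\|^2\le1+\|\vp\|^2\le2$. Fix $\theta>0$ and a vector $\vz$ of norm $r$. Then
\[
\|\vz+\vxi_j\|^2\le Y:=r^2+2+2\langle\vz,\vxi_j\rangle.
\]
The variable $Y$ lies in $[(r-\sqrt2)^2,(r+\sqrt2)^2]$, and its mean is the midpoint of this interval. The function $y\mapsto\cosh(\theta\sqrt y)$ is increasing and convex for $y\ge0$, because its power series has nonnegative coefficients. Bounding it by its chord over the interval,
\[
\E\cosh(\theta\|\vz+\vxi_j\|)
\le\frac{\cosh(\theta(r-\sqrt2))+\cosh(\theta(r+\sqrt2))}{2}
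=\cosh(\sqrt2\theta)\cosh(\theta r)
\le e^{\theta^2}\cosh(\theta r).
\]
Applying this conditionally with $\vz=\vxi_1+\dots+\vxi_{j-1}$, for $j=m,\dots,1$, gives $\E\cosh(\theta m\|\vq-\vp\|)\le e^{m\theta^2}$. By Markov's inequality with $\theta=t/2$,
\[
\Pr(\|\vq-\vp\|>t)\le2e^{m\theta^2-m\theta t}=2e^{-mt^2/4}.
\]
So $\|\vq-\vp\|\le2\sqrt{\ln(2/\delta)/m}$ with probability at least $1-\delta$. Since $2<\sqrt2+1$, combining this with (\ref{eq-within}) and (\ref{eq-across}) again proves (\ref{eq-original}).

\end{document}
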